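# LEF-Feddr: a square-root law for compressed federated learning with Douglas–Rachford splitting and structured regularizers

Claude

*Autonomous unpublished manuscript*

**Introduction:** The guarantee of Xue and Wang (2026) for EF-Feddr contains a compression term that does not vanish. The best exact guarantees for Top-$k$ sparsification in dimension $d$ cost a factor $d/k$ in rounds, even when the regularizer makes the model sparse.

**Methods:** We modify EF-Feddr so that clients compress increments and the server updates its model lazily. The resulting method, **LEF-Feddr**, pays for compression error only along directions in which the regularizer lets the model move. The regularizer may be non-convex.

**Results:** For $s$-sparse models, Top-$k$ costs a factor $O(1+\sqrt{sd}/k)$ and leaves no error floor. For any regularizer, Gaussian sketches of length $k$ from $N$ clients cost $O(1+W\sqrt{d/N}/k)$, where $W\le\sqrt d$ is a Gaussian width. For sparse models, over an explicit range of parameters, we prove that the second bound is optimal up to logarithms among all interactive protocols with polynomially many local oracle calls.

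**Discussion:** The uplink cost of training a sparse non-convex model is governed by the geometric mean of its sparsity and its dimension.

**KEYWORDS** communication complexity, composite optimization, error feedback, federated learning, operator splitting, sparsity

## 1 Introduction

In federated learning (FL), clients with different data train one model through a server, and their uplinks are often the scarcest resource. We study the federated composite optimization problem

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x)=\frac1N\sum_{i=1}^N f_i(x)+g(x),\tag{1}$$

where each $f_i$ is $L$-smooth and $g$ is proper and closed. We assume neither convexity nor similarity of the clients. For an initial gap $\Delta\ge F(x^0)-\inf F$ and accuracy $\varepsilon$, write $T=L\Delta/\varepsilon^2$.

Motivated by sparse regularization, Xue and Wang (2026) combined relaxed Douglas–Rachford (DR) splitting with error feedback. Their Theorem 1 treats convex $g$ and compressors with mean squared error at most $\nu^2$. Its bound ends with a term $M_4\nu^2/K$, where $K$ is the number of rounds. Since $M_4$ is proportional to $K$, this term is an error floor. Moreover, Top-$k$ satisfies their compressor assumption only on bounded inputs.

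Known techniques remove the floor at the price of $O(Td/k)$ rounds (Fatkhullin et al., 2021). Each client then sends $O(Td)$ numbers, as many as without compression. We show that a sparse regularizer lowers this to $O(d+T\sqrt{sd})$, although the local gradients are dense and the support of the model is unknown and changing.

Our contributions are the following, with $p$ the smallest participation probability.

- We prove a convergence theorem for every closed regularizer, every proper sampling scheme and inexact local proximal steps. If $g$ admits only $s$-sparse models, Top-$k$ needs $O(p^{-1}(1+\sqrt{sd}/k)T)$ rounds. For the convex $\ell_1$ penalty and a Lipschitz average loss, the dependence on the dimension drops from $d$ to $\sqrt d$.
- For every $g$, sketches need $O(p^{-1}(1+W\sqrt{d/N}/k)T)$ rounds. For sparse models, $W^2=O(s\log d)$.
- We prove that sparse models require $\Omega(T\sqrt{Nsd/\log(Nd)})$ uplink bits in the range stated in Theorem 2. The bound allows arbitrary encodings, local steps and a free downlink.

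## 2 Related work

### 2.1 Operator splitting methods

Non-convex DR splitting was analyzed by Li and Pong (2016) and Themelis and Patrinos (2020). FedDR (Tran-Dinh et al., 2021) added client sampling. We use its Lyapunov function, as do Xue and Wang (2026). REC-FedDyn (Dai et al., 2026) allows weakly convex $g$ but does not compress. Random skipping of a proximal step appears, for a different purpose, in ProxSkip (Mishchenko et al., 2022).

### 2.2 Communication-efficient FL

For $g=0$, the slowdown caused by a worst-case contractive compressor is unavoidable (Huang et al., 2022). With independent unbiased sparsifiers, DASHA-PP needs $O((1+d/(pk\sqrt N))T)$ rounds (Tyurin and Richtárik, 2023). Ivkin et al. (2019) used sketches to communicate gradients.

Measuring errors only along feasible directions is familiar from hard thresholding (Blumensath and Davies, 2009) and sketched least squares (Pilanci and Wainwright, 2015). We show how this idea interacts with errors that accumulate over many rounds.

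Our lower bound draws on hidden valleys (Vavasis, 1993), progress arguments for randomized methods (Carmon et al., 2020), and the information-theoretic approach to distributed sparse estimation (Bar-Yossef et al., 2004; Braverman et al., 2016).

### 2.3 Error feedback

Error feedback goes back to Seide et al. (2014). Applied to increments, it is the EF21 mechanism (Richtárik et al., 2021), whose proximal and partial-participation versions are due to Fatkhullin et al. (2021). The damped feedback that we use with sketches comes from DASHA and DASHA-PP. Absolute errors can be suppressed by rescaling (Yi et al., 2022).

FedCEF (Qiu et al., 2026) treats convex $g$ with bounded subgradients and converges to a neighborhood. Richtárik et al. (2023) obtain gains for Top-$k$ from sparse *data*, which we do not assume. We know of no earlier bound for Equation 1 in which the regularizer improves the factor $d/k$.

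## 3 Compressed non-convex FL with structured regularizers

This section defines the stationarity measure, the compressors and the algorithm. Table 1 collects the notation.

**TABLE 1** Main notation.

| Notation | Description |
|---|---|
| $N$, $d$ | Number of clients, dimension |
| $t$, $K$, $S_t$ | Round index, number of rounds, sampled clients |
| $k$, $s$ | Message length, model sparsity (both at most $d$) |
| $\gamma$, $\lambda$, $\theta$ | Step size, relaxation, feedback gain |
| $u_i^t$, $e_i^t$ | Reflected point and compression error of client $i$ |
| $h^t$, $x^t$ | Server aggregate and global model |

A bar denotes an average over all $N$ clients.

### 3.1 Problem formulation

Let $\operatorname{prox}_{\gamma g}(x)=\arg\min_u\{g(u)+\|u-x\|^2/(2\gamma)\}$. We measure stationarity by the forward–backward gap (Karimi et al., 2016) with step $\gamma/4$:

$$\mathcal R(x)^2=\frac8\gamma\sup_u\Big\{g(x)-g(u)-\langle\nabla f(x),u-x\rangle-\frac2\gamma\|u-x\|^2\Big\}.\tag{2}$$

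For convex $g$, let $\mathcal G_\gamma(x)=\gamma^{-1}(x-\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)))$. Strong concavity of the maximand and monotonicity of the gradient mapping in its step (Beck, 2017, Chapter 10) give

$$\mathcal R(x)\ge\|\mathcal G_{\gamma/4}(x)\|\ge\|\mathcal G_\gamma(x)\|.$$

Thus $\mathcal R$ dominates the criterion of Xue and Wang. Under a sparsity constraint it also tests changes of support, as does the $L$-stationarity of Beck and Eldar (2013).

Assume that $\operatorname{dom}g$ has at least two points, and define

$$\|e\|_g=\sup_{x\ne x'\in\operatorname{dom}g}\frac{\langle e,x-x'\rangle}{\|x-x'\|},\qquad W^2=\mathbb E\|Z\|_g^2,\quad Z\sim\mathcal N(0,I_d).$$

This is a seminorm with $\|e\|_g\le\|e\|$, and $1\le W^2\le d$.

Call $g$ **$s$-sparse** if every point of its domain has at most $s$ nonzero entries. In that case $\|e\|_g^2\le2s\|e\|_\infty^2$ and $W^2=O(s\log 2d)$. Every $g$ is $d$-sparse. For $d_1\times d_2$ matrices of rank at most $s$, similarly, $\|e\|_g^2\le2s\|e\|_{\rm op}^2$ and $W^2=O(s(d_1+d_2))$.

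### 3.2 Error feedback

To report an increment $\delta$, a client with stored error $e$ sends $c$ and updates

$$c=C(\delta+\theta e),\qquad e^+=e+\delta-c.\tag{3}$$

Each call to $C$ uses fresh randomness. We consider two schemes.

**Scheme A** takes $\theta=1$ and a compressor of the following kind.

**Definition 1.** $C$ is an $(\omega,\nu)$-compressor for $g$ if there is $\alpha>0$ such that, for all $v$, the residual $r=v-C(v)$ has a finite second moment bounded by a constant times $1+\|v\|^2$, and

$$\mathbb E\big[\|r\|_g^2+\alpha\omega^2\|r\|^2\big]\le\frac{\alpha\omega^2}{1+\alpha}\|v\|^2+\nu^2.\tag{4}$$

**Proposition 1.**

(a) An absolute compressor, with $\mathbb E\|r\|^2\le\nu^2$, is a $(0,\nu)$-compressor.

(b) A contractive compressor, with $\mathbb E\|r\|^2\le(1-\beta)\|v\|^2$, is a $(2/\beta,0)$-compressor.

(c) If $g$ is $s$-sparse, Top-$k$ is a $(\sqrt{12sd}/k,0)$-compressor.

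*Proof.* Part (a) is immediate. For (b), take $\alpha=\beta/2$ and use $(1+\alpha)^{-1}\ge1-\beta/2$.

For (c), each retained entry has magnitude at least $\|r\|_\infty$. Hence

$$\|v\|^2\ge\|r\|^2+k\|r\|_\infty^2\ge\Big(1+\frac k{2d}\Big)\|r\|^2+\frac k{4s}\|r\|_g^2.$$

Take $\alpha=k/(2d)$ and multiply by $\alpha\omega^2/(1+\alpha)\ge4s/k$. ∎

If $C$ is absolute, then $v\mapsto\frac{\|v\|}{2\nu}C(2\nu v/\|v\|)$, with $0\mapsto0$, satisfies (b) with $\beta=3/4$. One extra scalar per message therefore removes $\nu$. Applied to singular values, the proof of (c) also covers rank-$k$ truncation for models of rank at most $s$, with $d$ replaced by $\min(d_1,d_2)$.

**Scheme B** takes $\theta=k/(4(d+1))$ and $C(v)=\Phi^\top\Phi v$. The matrix $\Phi\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1/k)$ entries and is generated from randomness shared with the server, so only $\Phi v$ is sent. For this scheme we set

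$$\omega=\frac{63\,W}{k}\sqrt{\frac dN},\qquad\nu=0.$$

### 3.3 LEF-Feddr algorithm

> **Algorithm 1. LEF-Feddr (lazy EF-Feddr).**
>
> **Initialization.** Choose $x^0\in\operatorname{dom}g$. Set $z_i^0=x^0$, $y_i^0=x^0+\gamma\nabla f_i(x^0)$, $u_i^0=2z_i^0-y_i^0$, $e_i^0=0$ and $h^0=\bar u^0$.
>
> **For** $t=0,\dots,K-1$:
> 1. Sample $S_t$. Clients outside $S_t$ keep their variables and have $\delta_i^t=0$.
> 2. Each $i\in S_t$ receives $x^t$ and computes
>    - $y_i^{t+1}=y_i^t+\lambda(x^t-z_i^t)$ and $z_i^{t+1}\approx\operatorname{prox}_{\gamma f_i}(y_i^{t+1})$;
>    - $u_i^{t+1}=2z_i^{t+1}-y_i^{t+1}$ and $\delta_i^t=u_i^{t+1}-u_i^t$;
>    - $c_i^t$ and $e_i^{t+1}$ from Equation 3. It sends $c_i^t$.
> 3. The server sets $h^{t+1}=h^t+\frac1N\sum_{i\in S_t}c_i^t$.
> 4. With probability $p\lambda$, using an independent coin, it picks $x^{t+1}\in\operatorname{prox}_{\gamma g/2}\big((h^{t+1}+x^t)/2\big)$. Otherwise $x^{t+1}=x^t$.

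By induction, $h^t=\bar u^t-\bar e^t$. Initialization costs one uncompressed vector per client.

Compression is accommodated through $\lambda$, while $\gamma$ stays of order $1/L$. This matters because, for non-convex $g$, a smaller $\gamma$ weakens the stationarity condition. Step 4 keeps the model from reacting to the compression error more often than the clients make progress.

## 4 Theoretical results

The sets $S_t$ are i.i.d. and independent of all other randomness, with $p_i=\mathbb P(i\in S_t)\ge p>0$.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** The function $g$ is proper and closed, and $F^*=\inf F>-\infty$.

Throughout, $0<\gamma\le1/(9L)$. Since $g\ge F^*-f$, the proximal set in step 4 is nonempty. Put

$$\tilde z_i^t=\operatorname{prox}_{\gamma f_i}(y_i^t),\qquad\varepsilon_i^t=\|z_i^t-\tilde z_i^t\|,\qquad\mathcal E=\frac1N\sum_{t=0}^K\sum_{i=1}^N\mathbb E(\varepsilon_i^t)^2,$$

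and assume $\mathcal E<\infty$.

### 4.1 Convergence

**Lemma 1.** Under either scheme,

$$\sum_{t<K}\mathbb E\|\bar e^{t+1}\|_g^2\le\frac{\omega^2}{pN}\sum_{t<K}\sum_{i=1}^N\mathbb E\|\delta_i^t\|^2+K\nu^2.\tag{5}$$

*Proof for Scheme A.* Young's inequality gives $\frac\alpha{1+\alpha}\|e+\delta\|^2\le\alpha\|e\|^2+\|\delta\|^2$. Insert this in Equation 4 and sum over the rounds in which client $i$ participates. The Euclidean error terms telescope, leaving

$$\sum_{t<K}\mathbb E\big[\mathbf 1_{i\in S_t}\|e_i^{t+1}\|_g^2\big]\le\omega^2\sum_{t<K}\mathbb E\|\delta_i^t\|^2+Kp_i\nu^2.$$

The summand on the left equals $\mathbb E\|e_i^{t+1}\|_g^2-(1-p_i)\mathbb E\|e_i^t\|_g^2$. The left side is therefore at least $p_i\sum_{t<K}\mathbb E\|e_i^{t+1}\|_g^2$. Divide by $p_i$, average over $i$ and use convexity of $\|\cdot\|_g^2$.

*Proof for Scheme B.* Write $v=\delta+\theta e$ and $\xi=\Phi^\top\Phi v-v$, so that $e^+=(1-\theta)e-\xi$. Given $v$, the vector $\xi$ is centered and $\mathbb E\|\xi\|^2=(d+1)\|v\|^2/k=\|v\|^2/(4\theta)$. Thus

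$$\mathbb E\|e^+\|^2\le(1-\theta)\|e\|^2+\frac{\|\delta\|^2}{2\theta}.$$

Summing over the participations of client $i$, and using $\|v\|^2\le2\|\delta\|^2+2\theta^2\|e\|^2$, gives

$$\sum_{t<K}\mathbb E\big[\mathbf 1_{i\in S_t}\|v_i^t\|^2\big]\le3\sum_{t<K}\mathbb E\|\delta_i^t\|^2.\tag{6}$$

We next need an inequality of Burkholder–Gundy type. For a standard Brownian motion $B$ in $\mathbb R^d$ and a stopping time $\tau$,

$$\mathbb E\|B_\tau\|_g^2\le121\,W^2\,\mathbb E\tau.\tag{7}$$

To prove it, let $Y_j=\sup_{4^j\le a\le4^{j+1}}\|B_a-B_{4^j}\|_g$ for $j\in\mathbb Z$. This variable is independent of the history at time $4^j$, and Doob's inequality gives $\mathbb EY_j^2\le12\cdot4^jW^2$. We have

$$\|B_\tau\|_g\le\sum_j\mathbf 1_{\tau>4^j}(Y_j-\mathbb EY_j)+\sum_j\mathbf 1_{\tau>4^j}\mathbb EY_j.$$

The first sum has orthogonal terms and second moment at most $16W^2\mathbb E\tau$. The second is at most $7W\sqrt\tau$. This proves Equation 7.

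Split $\Phi$ along $v$ and $v^\perp$, and add and subtract an independent Gaussian along $v$. This gives

$$\xi=\frac{\|\Phi v\|}{\sqrt k}Z+\zeta v.$$

Here $Z$ is standard Gaussian and independent of the past and of $\|\Phi v\|$. Given the past, the scalar $\zeta$ is centered with variance $3/k$.

Consider successive sketches with adaptive inputs $v_j$ and fixed weights $w_j>0$. Their weighted Gaussian parts can be realized as consecutive increments of one Brownian motion, over intervals of length $w_j^2\|\Phi_jv_j\|^2/k$. The parts $\zeta_jv_j$ are orthogonal martingale differences. Since $W\ge1$ and $(11+\sqrt3)^2\le163$, Equation 7 yields

$$\mathbb E\Big\|\sum_jw_j\xi_j\Big\|_g^2\le\frac{163\,W^2}k\sum_jw_j^2\,\mathbb E\|v_j\|^2.\tag{8}$$

Let $n_i(l,t)$ count the participations of client $i$ in rounds $l+1,\dots,t$. Then

$$\bar e^{t+1}=-\frac1N\sum_{l\le t}\sum_{i\in S_l}(1-\theta)^{n_i(l,t)}\xi_i^l.$$

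Apply Equation 8 conditionally on all sampled sets. The count $n_i(l,t)$ is independent of the history through round $l$, and $\mathbb E(1-\theta)^{2n_i(l,t)}\le(1-p\theta)^{t-l}$. Summing over $t$ and using Equation 6 bounds the left side of Equation 5 by

$$\frac{489\,W^2}{kN^2p\theta}\sum_{t,i}\mathbb E\|\delta_i^t\|^2.$$

Finally, $489\cdot4(d+1)\le63^2d$. ∎

The Lyapunov function is $V(x,\tilde z)=g(x)+\frac1N\sum_iV_i(x,\tilde z_i)$, where

$$V_i(x,z)=f_i(z)+\langle\nabla f_i(z),x-z\rangle+\frac1{2\gamma}\|x-z\|^2.$$

Smoothness gives $V(x,\tilde z)\ge F(x)\ge F^*$, and the initialization gives $V(x^0,\tilde z^0)=F(x^0)$. Write $a_i^t=x^t-z_i^t$.

**Lemma 2.** If $\lambda\le1/4$ and $i\in S_t$, then

$$\gamma\big[V_i(x^t,\tilde z_i^{t+1})-V_i(x^t,\tilde z_i^t)\big]\le-\tfrac\lambda4\|a_i^t\|^2+2\lambda(\varepsilon_i^t)^2,\tag{9}$$

$$\|\tilde z_i^{t+1}-\tilde z_i^t\|\le\tfrac98\lambda\|a_i^t\|,\qquad\|\delta_i^t\|\le\tfrac54\lambda\|a_i^t\|+2\varepsilon_i^t+2\varepsilon_i^{t+1}.\tag{10}$$

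*Proof.* Put $a=a_i^t$, $b=\tilde z_i^{t+1}-\tilde z_i^t$ and $b'=\gamma(\nabla f_i(\tilde z_i^{t+1})-\nabla f_i(\tilde z_i^t))$. The identity $y_i=\tilde z_i+\gamma\nabla f_i(\tilde z_i)$ gives $b+b'=\lambda a$. Since $\|b'\|\le\|b\|/9$, we get $\|b\|\le\frac98\lambda\|a\|$ and $\|b'\|\le\frac18\lambda\|a\|$. The exact reflection $2\tilde z_i-y_i$ changes by $b-b'$, which proves Equation 10.

By smoothness, the left side of Equation 9 is at most

$$\langle2b'-\lambda a,\,x^t-\tilde z_i^t\rangle+\tfrac{1+\gamma L}2\|b\|^2\le-\lambda\big(\tfrac34-\lambda\big)\|a\|^2+\tfrac54\lambda\varepsilon_i^t\|a\|.$$

Now use $\frac54\varepsilon_i^t\|a\|\le\frac14\|a\|^2+2(\varepsilon_i^t)^2$. ∎

Let $\hat x^t$ be the candidate in step 4, whether or not it is adopted. Define

$$\tilde u^t=\frac1N\sum_i\big(\tilde z_i^t-\gamma\nabla f_i(\tilde z_i^t)\big),\qquad E^t=\tilde u^t-h^t,$$

$$\Gamma^t=\max_u\Big\{g(x^t)-g(u)-\tfrac1\gamma\langle x^t-h^{t+1},u-x^t\rangle-\tfrac1\gamma\|u-x^t\|^2\Big\}\ge0.$$

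The maximum is attained at $\hat x^t$.

**Lemma 3.** If $\lambda\le1/4$, then

$$V(\hat x^t,\tilde z^{t+1})-V(x^t,\tilde z^{t+1})\le-\Gamma^t+\tfrac1{2\gamma}\|E^{t+1}\|_g^2,\tag{11}$$

$$\gamma^2\mathcal R(x^t)^2\le8\gamma\Gamma^t+\frac{18}N\sum_i\big(\|a_i^t\|^2+(\varepsilon_i^t)^2\big)+4\|E^{t+1}\|_g^2.\tag{12}$$

*Proof.* Up to a term independent of $x$, we have $V(x,\tilde z^{t+1})=g(x)+\|x-\tilde u^{t+1}\|^2/(2\gamma)$. The left side of Equation 11 therefore equals

$$-\Gamma^t-\tfrac1{2\gamma}\|\hat x^t-x^t\|^2-\tfrac1\gamma\langle E^{t+1},\hat x^t-x^t\rangle.\tag{13}$$

Both points lie in $\operatorname{dom}g$, so the inner product is at most $\|E^{t+1}\|_g\|\hat x^t-x^t\|$ in absolute value. Equation 11 follows.

Let $r=x^t-\gamma\nabla f(x^t)-h^{t+1}$. For $u\in\operatorname{dom}g$, the maximand in Equation 2 is at most

$$\Gamma^t+\tfrac1\gamma\langle r,u-x^t\rangle-\tfrac1\gamma\|u-x^t\|^2\le\Gamma^t+\tfrac1{4\gamma}\|r\|_g^2.$$

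By smoothness and Equation 10,

$$\|r-E^{t+1}\|\le\frac{10}{9N}\sum_i\|x^t-\tilde z_i^{t+1}\|\le\frac3{2N}\sum_i(\|a_i^t\|+\varepsilon_i^t).$$

Combining the last two displays gives Equation 12. ∎

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. Run Algorithm 1 with Scheme A or B, with $0<\gamma\le1/(9L)$ and $\lambda=1/(5(1+\omega))$. Then, for every $K\ge1$,

$$\frac1K\sum_{t<K}\mathbb E\,\mathcal R(x^t)^2\le\frac{760(1+\omega)\Delta}{p\gamma K}+\frac{5504(1+\omega)^2\mathcal E}{p\gamma^2K}+\frac{172\,\nu^2}{\gamma^2}.$$

*Proof.* Equations 9, 10 and 13, together with $V\ge F^*$, show inductively that all expectations below are finite. Set

$$A=\frac1{pN}\sum_{t<K}\sum_ip_i\,\mathbb E\|a_i^t\|^2,\qquad\Gamma=\sum_{t<K}\mathbb E\Gamma^t,\qquad H=\sum_{t<K}\mathbb E\|E^{t+1}\|_g^2.$$

Equation 9 applies with probability $p_i$, and the candidate in Equation 11 is adopted with probability $p\lambda$. Telescoping $V$ gives

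$$\tfrac14A+\gamma\Gamma\le\frac{\gamma\Delta}{p\lambda}+\frac{2\mathcal E}p+\tfrac12H.\tag{14}$$

We have $\|E^t-\bar e^t\|\le\frac2N\sum_i\varepsilon_i^t$. Lemma 1 and Equation 10 then give

$$H\le2\omega^2\Big(\tfrac{25}8\lambda^2A+\frac{32\mathcal E}p\Big)+2K\nu^2+8\mathcal E\le\tfrac14A+M,$$

where $M=64(1+\omega)^2\mathcal E/p+2K\nu^2$. Substitution in Equation 14 yields

$$\tfrac18A+\gamma\Gamma\le\frac{\gamma\Delta}{p\lambda}+\tfrac{17}{32}M.\tag{15}$$

Finally, summing Equation 12 and using $p_i\ge p$,

$$\gamma^2\sum_{t<K}\mathbb E\mathcal R(x^t)^2\le8\gamma\Gamma+19A+5M\le\frac{152\,\gamma\Delta}{p\lambda}+86M.\qquad∎$$

From now on $\gamma=1/(9L)$.

**Corollary 1.** Suppose that $T\ge1$ and $\mathcal E\le\gamma\Delta/(1+\omega)$. A uniformly chosen iterate satisfies $\mathbb E\mathcal R^2\le\varepsilon^2$ after

$$K=O\Big(\frac1p\Big(1+\frac{\sqrt{sd}}k\Big)T\Big)\quad\text{rounds with Top-}k\text{, if }g\text{ is }s\text{-sparse},$$

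$$K=O\Big(\frac1p\Big(1+\frac Wk\sqrt{\frac dN}\Big)T\Big)\quad\text{rounds with sketches, for every }g.$$

*Proof.* Apply Theorem 1 with $\nu=0$ and the values of $\omega$ from Section 3.2. ∎

The local subproblems have condition number at most $5/4$, so gradient descent reaches the required accuracy in logarithmically many steps.

The gain also extends to the convex sparsity penalty.

**Corollary 2.** Let $g=\mu\|\cdot\|_1$ and $x^0=0$, and suppose that the average loss satisfies $\|\nabla f\|\le G$. Run Algorithm 1 with $g$ restricted to vectors having at most $s=\min\{d,\lceil8G^2/\mu^2\rceil\}$ nonzero entries. Then the bounds of Corollary 1 hold for the criterion $\mathbb E\|\mathcal G_\gamma\|^2\le\varepsilon^2$ of the *unrestricted* problem.

*Proof.* Restriction does not increase the initial gap. Let $x$ be $s$-sparse, let $\mathcal G=\mathcal G_{\gamma/4}(x)$, and put $x^+=x-\frac\gamma4\mathcal G$. We show that $\|\mathcal G\|^2\le2\mathcal R(x)^2$, where $\mathcal R$ belongs to the restricted problem.

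By separability and strong concavity, replacing $x_j$ by $x_j^+$ contributes at least $\mathcal G_j^2$ to Equation 2. The claim follows if $x^+$ is $s$-sparse.

Otherwise, since at most $s/2$ coordinates have $|\nabla_jf(x)|>\mu/2$, more than $s/2$ coordinates have both $x_j^+\ne0$ and $|\nabla_jf(x)|\le\mu/2$. Each of these lies in $\operatorname{supp}x$ and satisfies $|\mathcal G_j|=|\nabla_jf(x)+\mu\operatorname{sign}x_j^+|\ge\mu/2$. Updating only $\operatorname{supp}x$ is feasible, so

$$\mathcal R(x)^2\ge\sum_{j\in\operatorname{supp}x}\mathcal G_j^2\ge\frac{s\mu^2}8\ge G^2\ge\sum_{j\notin\operatorname{supp}x}\mathcal G_j^2.\qquad∎$$

**Remark 1 (finite precision).** Suppose that rounding changes each decoded sketch by a vector $\pi$ with $\|\pi\|\le\rho$, and that Equation 3 uses the rounded message. Split $e=e'+e''$, where $e''\leftarrow(1-\theta)e''-\pi$. Then $\|e''\|\le\rho/\theta$, and $e'$ follows the unrounded recursion with increments $\delta+\theta e''$.

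Equation 5 therefore holds with $2\omega$ in place of $\omega$ and with $\nu^2=4\omega^2\rho^2/p+2\rho^2/\theta^2$. It suffices to take $\rho=\gamma\varepsilon/\operatorname{poly}(d,1/p)$. Equations 6, 10 and 15 bound $\mathbb E\|v_i^t\|^2/\rho^2$ by a polynomial in $N,d,T,1/p$. By Jensen's inequality, each transmitted number needs $O(\log(NdT/p))$ bits on average.

### 4.2 A matching lower bound

A *protocol* knows $g$ and may use shared randomness, which includes any client sampling. Client $i$ may query the value and gradient of $f_i$ anywhere, or its exact proximal map with any step below $1/L$. There are at most $Q\ge1$ queries in total. Clients send arbitrary bits, and the downlink is free. We may therefore regard all uplink bits as public. Together with the shared randomness, they determine the next speaker, the stopping time and the output.

The hard instance is a valley with $P$ stages. Passing a stage requires locating weak signals spread over all clients. Notation in this subsection is local.

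**Parameters and data.** Let

$$\ell=\ln(Nd),\quad m=\Big\lfloor\frac{s-1}9\Big\rfloor,\quad n=\Big\lfloor\frac{d-1}{3m}\Big\rfloor-2,\quad\eta^2=\frac{128\,\ell}N,\quad\sigma=\frac\eta{\sqrt n}.$$

Assume $m\ge1$, $\eta\le1/5$ and $1\le P\le1/\sigma$. Since $s\le d$, we have $n\ge1$.

Independently for each stage $r\in[P]$, draw $b_r\in\{0,1\}^m$ and $J_r\in[n]^m$ uniformly. Call $(l,j)$ *planted* if $b_{r,l}=1$ and $J_{r,l}=j$. Given these variables, draw independent signs $X_{i,r,l,j}$, with mean $\eta$ at planted pairs and mean $0$ elsewhere.

The data are *good* if every client average $\bar X_{r,l,j}$ is within $\eta/4$ of its mean. By Hoeffding's inequality, this fails with probability at most $2Pd\,e^{-4\ell}\le2(Nd)^{-2}$.

**Domain.** A point consists of a clock $\tau$ and three registers. Each register has $m$ blocks $(y_l,a_l,v_l)\in\mathbb R\times\mathbb R\times\mathbb R^n$. The set $\mathcal X$ is defined by the following conditions:

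- $\tau\in[0,P]$ and $y_l,a_l\in[0,1/\sqrt m]$;
- $v_l$ equals $a_l$ times a coordinate vector, so $(a_l,v_l)$ lies on a star with $n$ rays;
- all unused coordinates vanish.

The set is closed, and its points have at most $1+9m\le s$ nonzero entries. Let $g$ be its indicator. Stage $r$ uses register $r\bmod3$, written $x^{[r]}=(y^r,a^r,v^r)$.

**Losses.** Fix smooth functions with values in $[0,1]$ as follows:

- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$;
- $\beta$ is supported in $(-1,1)$, and its integer translates sum to $1$;
- $\alpha$ equals $1$ on $[0,1]$ and is supported in $(-\frac12,\frac32)$.

Put $D_0=0$ and $D_r=\|y^r-b_r/\sqrt m\|^2$. Define the gates $\phi_r=\psi(256D_r)$ and $\chi_r=\psi(128D_r)$, so that $\phi_r>0$ implies $\chi_r=1$. Let $\pi_{i,0}=0$ and

$$\pi_{i,r}=\psi(\|x^{[r]}\|^2-3)\Big[\sigma+\sum_{l,j}\frac{X_{i,r,l,j}-\eta/2}{\sqrt{mn}}v^r_{l,j}+\frac\sigma8\sum_l\Big(a_l^r-\frac1{2\sqrt m}\Big)y_l^r\Big].$$

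With $c_0=1/(32\|\alpha'\|_\infty)$, set

$$f_i=\sigma\tau\Big(1-2\sum_{r=0}^P\beta(\tau-r)\phi_r\Big)-c_0\sum_{r=0}^{P-1}\alpha(\tau-r)(\chi_r+\chi_{r+1})(\pi_{i,r}+\pi_{i,r+1}).\tag{16}$$

At any $\tau$, at most three consecutive stages occur, and they use different registers. Apart from the linear term $\sigma\tau$, each term is a product of factors whose values and first two derivatives are bounded by absolute constants. Here we use $\sigma P\le1$. Thus $f_i$ is $L_0$-smooth for an absolute $L_0\ge1$, and it stays so if some gates are replaced by zero.

**Lemma 4.** There is an absolute $c_1>0$ such that, for good data and $L=L_0$, we have $F(0)-F^*\le4\sigma P$, and $\mathcal R(x)\ge c_1\sigma$ at every $x\in\mathcal X$ with $D_P>1/256$.

*Proof.* On $\mathcal X$, the coefficient of $v^r_{l,j}$ in $\bar\pi_r$ has magnitude between $\sigma/(4\sqrt m)$ and $3\sigma/(4\sqrt m)$. It is positive exactly at planted pairs. Hence $0\le\bar\pi_r\le2\sigma$ and $|f|\le2\sigma P$, which proves the gap bound. It also follows that, after averaging over clients, the part of Equation 16 carrying $c_0$ contributes at most $\sigma/2$ to $|\partial_\tau f|$.

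Fix $0<\rho\le1/32$. We construct $h$ with

$$x+h\in\mathcal X,\qquad\|h\|^2\le2\rho^2,\qquad\langle\nabla f(x),h\rangle\le-2^{-14}c_0\sigma\rho.$$

Taking $\rho$ to be a small constant times $\sigma$ in Equation 2 then proves the lemma. Choose $r\in\{0,\dots,P-1\}$ with $\tau\in[r,r+1]$.

*Case 1: $\phi_r=\phi_{r+1}=0$.* Then $r\ge1$ and $\partial_\tau f\ge\sigma/2$. Decrease $\tau$ by $\rho$.

*Case 2: $D_r,D_{r+1}\le1/256$.* Then $r+1<P$ and $\partial_\tau f\le-\sigma/2$. Increase $\tau$ by $\rho$.

*Case 3: neither holds.* Then $\chi_r+\chi_{r+1}\ge1$, and $D_q>1/256$ for some $q\in\{r,r+1\}$. Each block contributes at most $1/m$ to $D_q$. Hence at least $m/512$ blocks of this register satisfy $|y_l-b_{q,l}/\sqrt m|\ge1/(32\sqrt m)$. Move each such block as follows.

- If $|a_l-b_{q,l}/\sqrt m|\le1/(4\sqrt m)$, move $y_l$ by $\rho/\sqrt m$ toward $b_{q,l}/\sqrt m$. The linearization of $\bar\pi_q$ increases by at least $\sigma\rho/(32m)$.
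- Otherwise keep $y_l$ fixed and move along the star by $\rho/\sqrt m$, measured in $a_l$. Head for the center if $b_{q,l}=0$, and for the tip of the planted ray if $b_{q,l}=1$. The outward slope of $\bar\pi_q$ is at least $\sigma/(4\sqrt m)$ on the planted ray and at most $-\sigma/(8\sqrt m)$ on every other ray. The linearization therefore increases by at least $\sigma\rho/(8m)$.

These moves give $\langle\nabla\bar\pi_q,h\rangle\ge2^{-14}\sigma\rho$ and $\langle\nabla D_q,h\rangle\le0$. At this $\tau$, the register enters $f$ only through $\phi_q$, $\chi_q$ and $\bar\pi_q$. The function $f$ is nonincreasing in both gates, and its derivative in $\bar\pi_q$ is at most $-c_0$. The required inequality follows. ∎

The next lemma concerns a single stage, whose index we omit.

**Lemma 5.** Let $m\ge32\log_2(4N)$. Suppose that client $i$ holds $X_i$, and that a deterministic protocol produces a public transcript $\Pi$ of at most $B_0=\lfloor10^{-6}mn/\eta^2\rfloor$ bits. Each client then forms a list $\mathcal L_i(\Pi,X_i)\subseteq\{0,1\}^m$ of size at most $2^{5m/8}/N$. Then $\mathbb P(b\in\bigcup_i\mathcal L_i)\le1/2$.

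*Proof.* Information is measured in bits. The inputs that produce a given transcript form a product set $\prod_iR_i$.

*Step 1: the transcript says little about $b$.* Let $M_{ilj}=\mathbb E[X_{ilj}\mid\Pi,b,J]$ and $S_{lj}=\eta^2\sum_iM_{ilj}^2$. Given $(b,J)$, the signs are independent, so

$$\sum_{i,l,j}I(X_{ilj};\Pi\mid b,J)\le B_0.$$

When $b_l=0$ the sign $X_{ilj}$ is unbiased. Pinsker's inequality and $\mathbb P(b_l=0)=1/2$ therefore give

$$\sum_{l,j}\mathbb E[S_{lj}\mid b_l=0]\le4\eta^2B_0.\tag{17}$$

Fix the parameters of all blocks other than $l$, and let $\mathbb E_0$ refer to $b_l=0$. This law does not depend on $J_l$. By the product structure, giving coordinate $(l,j)$ mean $\pm\eta$ multiplies the probability of a transcript by $L_\pm=\prod_i(1\pm\eta M_{ilj})$.

We have $\mathbb E_0L_\pm=1$ and $1-S_{lj}\le L_+L_-\le1$. Consequently,

$$\mathbb E_0\big(\sqrt{L_+}-\sqrt{L_-}\big)^2\le2\,\mathbb E_0S_{lj}.$$

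The number $(L_+L_-)^{1/4}$ lies between $\sqrt{L_+}$ and $\sqrt{L_-}$, and within $\min(1,S_{lj})$ of $1$. Hence $\mathbb E_0(\sqrt{L_+}-1)^2\le6\,\mathbb E_0S_{lj}$. Planting $(l,j)$ thus changes the law of $\Pi$ by at most $\sqrt{6\mathbb E_0S_{lj}}$ in total variation.

The information that an observation carries about a fair bit is at most the total variation distance between its two conditional laws (Lin, 1991). Independence of the blocks, Jensen's inequality and Equation 17 give

$$I(b;\Pi)\le\sum_lI(b_l;\Pi\mid b_{-l},J)\le m\sqrt{\frac{24\eta^2B_0}{mn}}\le\frac m{100}.$$

*Step 2: private inputs add little.* Let $\mathcal L(\Pi)$ contain every string that, for some $i$, belongs to $\mathcal L_i(\Pi,X_i)$ for at least a fraction $2^{-m/8}$ of the inputs $X_i\in R_i$. Then $|\mathcal L(\Pi)|\le2^{3m/4}$, and Fano's inequality gives

$$\mathbb P(b\in\mathcal L(\Pi))\le\frac{m/100+1}{m/4}\le\frac14.$$

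Fix $(b,J)$ and $i$, and replace the law of $X_i$ by the uniform law. Given $\Pi$, the input $X_i$ is then uniform on $R_i$. The event $b\in\mathcal L_i\setminus\mathcal L(\Pi)$ therefore has probability at most $2^{-m/8}$.

The density of the true law with respect to this one has second moment at most $(1+\eta^2)^m$. By Cauchy–Schwarz, the true probability of the event is at most $2^{-m/16}e^{\eta^2m/2}\le2^{-m/32}$. The sum over $i$ is at most $1/4$. ∎

**Theorem 2.** There are absolute constants $c,C_0>0$ with the following property. Let $s\le d$, $\ell=\ln(Nd)$ and $\Lambda=Nd/(s\ell)$, with $d\ge2$. Suppose that

$$N\ge C_0\ell,\qquad s\ge C_0\ln(NdQ),\qquad C_0\sqrt\Lambda\le T\le\Lambda.$$

Then there is an $s$-sparse $g$ with $0\in\operatorname{dom}g$ for which the following holds. If a protocol attains $\mathbb E\mathcal R\le\varepsilon$ for all $L$-smooth losses with $F(0)-F^*\le\Delta$, then on some such instance its expected number of uplink bits is at least

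$$c\,\sqrt{\frac{Nsd}\ell}\cdot\frac{L\Delta}{\varepsilon^2}.$$

*Proof.* *Scaling.* We have $\sigma^{-2}=\Theta(\Lambda)$. Take $P=\lfloor c_2\sigma T\rfloor$ with a small absolute $c_2$. For large $C_0$, we get $1\le P\le1/\sigma$ and $\eta\le1/5$.

Replace $f_i$ by $(L\varrho^2/L_0)f_i(\cdot/\varrho)$ and $\mathcal X$ by $\varrho\mathcal X$, where $\varrho=8L_0\varepsilon/(c_1\sigma L)$. The threshold in Lemma 4 becomes $8\varepsilon$. The gap becomes $O(P\varepsilon^2/(\sigma L))$, which is at most $\Delta$ for small $c_2$. We continue in the unscaled coordinates.

Suppose that the expected number of bits is below $B_0P/64$ on every good instance. Stop the protocol, with output $0$, before it exceeds $B_0P/4$ bits or $Q$ queries. On a good instance this happens with probability at most $1/16$.

*Simulation.* A *probe* is the point of a value or gradient query, the answer to a proximal query, or the output. It *hits* stage $r$ if $D_r\le1/64$. Two strings $b_r$ hit by the same point differ in at most $m/16$ places, so a point hits at most $2^{m/2}$ strings.

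Order the local computations between consecutive bits by client index, and simulate the protocol in phases $r=1,\dots,P$. In phase $r$, answer queries using the function $f_i^{[r]}$ obtained by setting all gates of index at least $r$ to zero. This function depends only on the data of earlier stages and on $X_{i,r}$. The phase ends at the first probe that hits stage $r$. That query, or output, is then repeated in phase $r+1$.

Near a probe that hits no stage of index at least $r$, we have $f_i=f_i^{[r]}$, so the simulated answer is correct. This includes proximal queries, because their subproblems are strongly convex. The probes of phase $r$ are independent of $b_q$ for $q>r$. The probability that a probe hits a later stage is therefore at most $(Q+P+1)P\,2^{-m/2}\le1/16$.

*Cost of a phase.* Condition on all coins and on the data of stages before $r$. These determine the state at the start of phase $r$. Continue with the functions $f_i^{[r]}$ for $B_0$ bits, ignoring hits. This is a deterministic protocol on the inputs $X_{i,r}$, in which the probes of each client hit at most $(Q+1)2^{m/2}\le2^{5m/8}/N$ strings.

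By Lemma 5, phase $r$ is completed within $B_0$ bits with conditional probability at most $1/2$. The number of phases not completed that cheaply thus dominates a $\operatorname{Binomial}(P,1/2)$ variable. It is at least $P/2$ with probability at least $1/2$. On this event, the budget $B_0P/4$ does not suffice to complete phase $P$.

Discard bad data, early stopping and hits on later stages, each of probability at most $1/16$. With probability at least $1/4$, the data are good and the true output has $D_P>1/64$. Its residual is then at least $8\varepsilon$, by Lemma 4 if it is feasible and because $\mathcal R=\infty$ otherwise. Some good instance therefore has $\mathbb E\mathcal R\ge2\varepsilon$, a contradiction.

It remains to note that $B_0P=\Theta(mn\sigma T/\eta^2)=\Theta(T\sqrt{Nsd/\ell})$. ∎

## 5 Comparison of methods

This study is theoretical, and Table 2 compares proved guarantees. Constants and initialization are omitted.

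**TABLE 2** Rounds needed for accuracy $\varepsilon$, divided by $T$.

| Method | Regularizer | Compressor | Rounds$/T$ |
|---|---|---|---|
| EF-Feddr | Convex | Absolute | $1/p$, above an error floor |
| EF21-Prox ($p=1$) | Convex | Top-$k$ | $d/k$ |
| EF21-PP | None | Top-$k$ | $d/(pk)$ |
| DASHA-PP | None | Rand-$k$ | $1+d/(pk\sqrt N)$ |
| LEF-Feddr | Closed | Normalized absolute | $1/p$ |
| LEF-Feddr | $s$-sparse, or $\ell_1$ as in Corollary 2 | Top-$k$ | $(1+\sqrt{sd}/k)/p$ |
| LEF-Feddr | Closed | Sketch | $(1+W\sqrt{d/N}/k)/p$ |

Suppose that $p_i=p$ for all $i$, that $g$ is $s$-sparse, and that $k\le\sqrt{sd/N}$, so compression is the bottleneck. By Corollary 1 and Remark 1, Scheme B sends $\tilde O(Nd+T\sqrt{Nsd})$ bits in expectation, counting the initial vectors as $Nd$ words. In the range of Theorem 2, the second term dominates up to logarithms and matches the lower bound.

## 6 Discussion

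The square root has a simple explanation. Error feedback needs about $d/k$ participations to refresh every coordinate, so the stored error can be large in Euclidean norm. Top-$k$ keeps this error flat, and a sparse step sees only a fraction of order $\sqrt{s/d}$ of its worst-case size. Theorem 2 shows that the remaining dependence on $d$ is necessary, because inactive coordinates must still be monitored.

The results have limits. When $W^2$ is of order $d$, we recover the known dependence on compression and do not improve it. We retain the factor $1/p$ of FedDR, which DASHA-PP improves for $g=0$ under mild compression. The lower bound uses a specially built non-convex sparse domain and a bounded range of $T$. We do not claim that Corollary 2 is optimal for the $\ell_1$ penalty.

## 7 Conclusion

LEF-Feddr extends the guarantee of EF-Feddr to non-convex regularizers and removes its error floor. For sparse models it replaces the factor $d/k$ of earlier Top-$k$ analyses by $1+\sqrt{sd}/k$. With sketches it applies to every regularizer through a Gaussian width, and its uplink cost for sparse models is optimal up to logarithms in the regime described in Section 5.

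## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 702–732.

Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.

Beck, A., and Eldar, Y. C. (2013). Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 1480–1509.

Blumensath, T., and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27, 265–274.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184, 71–120.

Dai, S., Pan, J., and Yan, M. (2026). Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448.

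Fatkhullin, I., Sokolov, I., Gorbunov, E., Li, Z., and Richtárik, P. (2021). EF21 with bells & whistles: six algorithmic extensions of modern error feedback. arXiv:2110.03294.

Huang, X., Chen, Y., Yin, W., and Yuan, K. (2022). Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

Ivkin, N., Rothchild, D., Ullah, E., Braverman, V., Stoica, I., and Arora, R. (2019). Communication-efficient distributed SGD with sketching. *NeurIPS*.

Karimi, H., Nutini, J., and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.

Li, G., and Pong, T. K. (2016). Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.* 159, 371–401.

Lin, J. (1991). Divergence measures based on the Shannon entropy. *IEEE Trans. Inf. Theory* 37, 145–151.

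Mishchenko, K., Malinovsky, G., Stich, S., and Richtárik, P. (2022). ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.

Pilanci, M., and Wainwright, M. J. (2015). Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory* 61, 5096–5115.

Qiu, P., Ouyang, C., Xiong, Y., You, K., Liu, W., and Shi, Y. (2026). Compressed proximal federated learning for non-convex composite optimization on heterogeneous data. arXiv:2603.07654.

Richtárik, P., Gasanov, E., and Burlachenko, K. (2023). Error feedback shines when features are rare. arXiv:2305.15264.

Richtárik, P., Sokolov, I., and Fatkhullin, I. (2021). EF21: a new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.

Seide, F., Fu, H., Droppo, J., Li, G., and Yu, D. (2014). 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*.

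Themelis, A., and Patrinos, P. (2020). Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 149–181.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. (2021). FedDR: randomized Douglas–Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*.

Tyurin, A., and Richtárik, P. (2023). A computation and communication efficient method for distributed nonconvex problems in the partial participation setting. *NeurIPS*. arXiv:2205.15580.

Vavasis, S. A. (1993). Black-box complexity of local minimization. *SIAM J. Optim.* 3, 60–80.

Xue, J., and Wang, C. (2026). EF-Feddr: communication-efficient federated learning with Douglas–Rachford splitting and error feedback. *Front. Artif. Intell.* 9:1699896.

Yi, X., Zhang, S., Yang, T., Chai, T., and Johansson, K. H. (2022). Communication compression for distributed nonconvex optimization. arXiv:2201.03930.
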